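# Correcting the False Declarations of Uncertain Naïve Bayes with Two Training Samples per Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—Uncertain naïve Bayes fuses likelihoods learned from limited training data. Kaplan and Hare showed that, as observation nodes are added, it can become certain of the wrong class. This paper proves that no prior shared by the nodes and applied to each independently removes this failure, apart from trivial priors or priors with non-integrable log-probabilities. An explicit correction of the sampled likelihoods does remove it. For two classes, conditionally independent categorical nodes and at least two training samples per class, the corrected network declares the true class with vanishing aleatoric and epistemic uncertainty under a mild separation condition. Its error exponent is minimax optimal up to an absolute constant when the nodes share an even alphabet size no larger than the training size and the separation is at most a small multiple of the number of nodes. Without any separation, the chance that it gives the true class probability at most $\epsilon$ is bounded by $2\epsilon^c$ for an absolute constant $c>0$. For identically distributed nodes with positive probabilities and bounded training sizes, we also find the exact asymptotics of both uncertainties, with and without the correction.**

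***Index Terms*—Naïve Bayes, second-order probabilities, aleatoric and epistemic uncertainty, error exponents**

## I. Introduction

Fusion systems often combine many sources, each characterized by only a few labeled examples. Second-order inference accounts for this scarcity by propagating a posterior over the conditional probabilities [1], [2]. Its output should be confident only when the evidence warrants confidence.

Kaplan and Hare [3] examined this requirement for naïve Bayes with bounded training sizes and a growing number of nodes. Their theorem is governed by a mean *quasi-divergence* $\bar D$. If $\bar D\ne0$, the aleatoric and epistemic uncertainties vanish, and the declaration is true for $\bar D>0$ and false for $\bar D<0$. Their proof does not cover $\bar D=0$ or determine how fast the uncertainties decay, and they leave protection against false certainty to future work.

Hard decisions from few samples are better understood. The scale-adjusted centroid classifier of Chan and Hall [4] can be consistent with two samples per class, and Hall and Pham [5] proved optimality properties for it under location differences. Shahrivari and Zlatanov [6] need only one sample per class, but they rely on differences between the distributions averaged over nodes. Huang and Meyn [7] analyze classification on one large alphabet. These methods do not return a second-order distribution. On the Bayesian side, Grünwald and Langford [8] showed that classification can be inconsistent under misspecification, and recent work improves naïve Bayes by learning the smoothing prior [9].

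This work strengthens the theorem of [3] in two ways. First, a correction based on the values missing from the training data eliminates its false branch. The resulting guarantee, Theorem 1, is non-asymptotic and allows arbitrary alphabets and arbitrary training sizes of at least two. Theorem 2 shows that changing the node-wise prior cannot achieve this, and Theorem 3 gives the lower bounds. Second, for identically distributed nodes, Theorem 4 replaces convergence to zero by exact asymptotics and settles the case $\bar D=0$.

The correction applies a known principle: a proper scoring rule that is polynomial in the forecast can be estimated without bias from samples. This is due to Ferro [10] and to Frongillo, Kimpara and Waggoner [11], and Lemma 1 is an instance of it. The contribution here is the control of the entire second-order output.

Sections II and III describe the precise and uncertain networks. Section IV contains the theorems, Section V gives examples, and Sections VI and VII discuss limitations and conclude.

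## II. Precise Naïve Bayesian Networks

A parent $h\in\{0,1\}$ with equally likely values has $Z$ conditionally independent children. Child $i$ takes a value $z_i\in\{1,\dots,K_i\}$, $K_i\ge2$, with probability mass function (pmf) $\mathbf p_{i,h}$. For known pmfs, the posterior probability of $h=1$ is

$$\sigma\Big(\sum_{i=1}^Z\log\frac{p_{i,1,z_i}}{p_{i,0,z_i}}\Big),\qquad \sigma(x)=\frac1{1+e^{-x}}.$$

Unless stated otherwise, the true value is $h=1$; the other case follows by exchanging labels. When one node is under discussion, we drop its index and write $\mathbf p=\mathbf p_{i,1}$ and $\mathbf q=\mathbf p_{i,0}$. Under $h=1$, a node contributes on average the Kullback–Leibler divergence $D_{KL}(\mathbf p\|\mathbf q)\ge 0$.

## III. Uncertain Naïve Bayesian Networks

Now let $\mathbf p_{i,h}$ be known only through the counts $\mathbf n_{i,h}$ of $N_{i,h}$ training samples. All training samples and observations are independent given the pmfs and the parent. Write $\mathcal X$ for these data.

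A Monte Carlo *trace* draws $\hat{\mathbf p}_{i,h}\sim\mathrm{Dirichlet}(\mathbf n_{i,h}+\mathbf 1)$ independently and returns $\sigma(\mathcal L)$, where

$$\mathcal L=\sum_{i=1}^Z\ell_i,\qquad \ell_i=\log\frac{\hat p_{i,1,z_i}}{\hat p_{i,0,z_i}}+o_i .$$

The *original network* of [3] has $o_i=0$. The *corrected network* keeps the first $N_i=\min_hN_{i,h}\ge2$ samples of each class and sets

$$o_i=\frac{U_{i,0}-U_{i,1}}{N_i},\qquad U_{i,h}=\#\{k\ne z_i:\ n_{i,h,k}=0\}.\tag{1}$$

Thus each sampled likelihood is multiplied by $e^{-1/N_i}$ for every value that appears neither in its training set nor as the observation.

Let $\eta$ be the binary entropy in nats. The mean probability given to the false class, and the aleatoric and epistemic uncertainties used in [3], are

$$Q=\mathbb E[\sigma(-\mathcal L)\mid\mathcal X],\qquad \mathrm{AU}=\mathbb E[\eta(\sigma(\mathcal L))\mid\mathcal X],\qquad \mathrm{EU}=\eta(Q)-\mathrm{AU}\ge0 .$$

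A beta variable with integer parameters is distributed as a product of independent $\mathrm{Beta}(j,1)$ variables. Hence, given $\mathcal X$ and with $a_h=n_{h,z}$,

$$\ell\overset{d}{=}o-\sum_{j=a_1+1}^{N_1+K-1}\frac{W_j}{j}+\sum_{j=a_0+1}^{N_0+K-1}\frac{W'_j}{j},\tag{2}$$

where the $W_j,W'_j$ are independent unit exponentials and $N_h$ is the number of class-$h$ samples used. Let $m$ and $v$ be the mean and variance of $\ell$ given $\mathcal X$, so that $v\le\pi^2/3<4$. Since $u^2/3\le-\log(1-u)-u\le u^2$ for $|u|\le1/2$,

$$t^2v/3\le\log\mathbb E[e^{t(\ell-m)}\mid\mathcal X]\le t^2v\qquad(|t|\le1/2).\tag{3}$$

We write $M=\sum_im_i$ and $V=\sum_iv_i$.

## IV. Theory

For a node with $N\ge2$ samples per class, put $\omega(x)=1-(1-x)^{N-1}$ and

$$D^*(\mathbf p,\mathbf q)=\sum_k\int_{q_k}^{p_k}\Big(\frac{p_k}x-1\Big)\omega(x)\,dx,\qquad H(\mathbf p,\mathbf q)=\sum_k\int_{q_k}^{p_k}\Big(\sqrt{\frac{p_k}x}-1\Big)\omega(x)\,dx .$$

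The integrals are oriented, so every summand is nonnegative. The first lemma shows that the correction turns the quasi-divergence into a true divergence.

**Lemma 1.** *In the corrected network, $\mathbb E\ell=D^*(\mathbf p,\mathbf q)$. Moreover,*

$$D^*\ge\tfrac12\|\mathbf p-\mathbf q\|_2^2,\qquad H\ge\tfrac16\|\mathbf p-\mathbf q\|_2^2 .$$

*As $N\to\infty$, $D^*$ increases to $D_{KL}(\mathbf p\|\mathbf q)$ and $H$ increases to $\sum_k(\sqrt{p_k}-\sqrt{q_k})^2$. If all entries of $\mathbf p$ and $\mathbf q$ are at least $b$, each quantity is at least $\omega(b)$ times its limit.*

*Proof.* See Appendix A. □

The next lemma is the key estimate. It bounds the downward fluctuations of a trace by the variance that the network itself reports, uniformly in the pmfs, the alphabet and the training size.

**Lemma 2.** *In the corrected network, for $0\le\lambda\le1/16$,*

$$\log\mathbb Ee^{-\lambda\ell}\le-\lambda H+56\lambda^2\,\mathbb Ev,\qquad \mathbb Ev\le24H+10\min\{1,K/N\}.$$

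*Proof.* See Appendix B. □

For the whole network, define the separation, the training noise and the exponent by

$$\mathcal H=\sum_{i=1}^ZH(\mathbf p_{i,1},\mathbf p_{i,0}),\qquad\mathcal K=\sum_{i=1}^Z\min\Big\{1,\frac{K_i}{N_i}\Big\},\qquad\mathcal E=\frac{\mathcal H^2}{\mathcal H+\mathcal K}.$$

Our main result follows.

**Theorem 1.** *Let $c=2^{-15}$. Consider the corrected network with arbitrary pmfs, alphabet sizes $K_i\ge2$ and training sizes $N_i\ge2$.*

*(a) For every $Z$, $\ \mathbb EQ\le e^{-c\mathcal E}$ and $\mathbb E[\mathrm{AU}+\mathrm{EU}]\le2e^{-c\mathcal E}$.*

*(b) If $\mathcal E/\log Z\to\infty$, then almost surely each trace converges to the true declaration, and $Q$, $\mathrm{AU}$ and $\mathrm{EU}$ tend to zero. It suffices that*

$$\sum_{i\le Z}\|\mathbf p_{i,1}-\mathbf p_{i,0}\|_2^2\Big/\sqrt{Z\log Z}\to\infty .$$

*(c) For every $Z$ and $\epsilon\in(0,1)$, with no separation assumption, the mean probability $1-Q$ given to the true class satisfies*

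$$\Pr(1-Q\le\epsilon)\le2\epsilon^{c}.$$

*Proof.* Put $\mathcal V=\mathbb EV$. By independence and Lemma 2, for $0\le\lambda\le1/16$,

$$\log\mathbb Ee^{-\lambda\mathcal L}\le-\lambda\mathcal H+56\lambda^2\mathcal V\le-\lambda\mathcal H+1344\lambda^2(\mathcal H+\mathcal K).\tag{4}$$

(a) Take $\lambda=\mathcal H/(2688(\mathcal H+\mathcal K))$. Since $\sigma(-x)\le e^{-\lambda x}$, we get $\mathbb EQ\le e^{-\mathcal E/5376}$. The second bound follows from $\mathrm{AU}+\mathrm{EU}=\eta(Q)\le2\sqrt Q$ and Jensen's inequality.

(b) By (a), $\mathbb E\sigma(-\mathcal L)=\mathbb EQ$ is summable over $Z$. Hence $\sigma(-\mathcal L)\to0$ and $Q\to0$ almost surely, and so $\eta(Q)\to0$. The sufficient condition follows from Lemma 1 and $\mathcal K\le Z$.

(c) Fix $r\ge1$ and let $B$ be the event $M<-r-\sqrt{rV}$. We show that $B$ is unlikely and that $1-Q$ is not too small outside $B$.

Jensen's inequality and (4) give $\mathbb Ee^{-\lambda M}\le e^{56\lambda^2\mathcal V}$. If $\mathcal V\le r$, Markov's inequality with $\lambda=1/112$ gives

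$$\Pr(B)\le\Pr(M<-r)\le e^{-r/224}.$$

If $\mathcal V>r$, the Chernoff bound for the independent variables $v_i\in[0,4]$ gives $\Pr(V<\mathcal V/2)\le e^{-\mathcal V/32}\le e^{-r/32}$. Markov's inequality with $\lambda=\sqrt{r/(2\mathcal V)}/112$ gives $\Pr(M<-\sqrt{r\mathcal V/2})\le e^{-r/448}$. In both cases, $\Pr(B)\le2e^{-r/448}$.

Now condition on data outside $B$. If $V\le256r$, Cantelli's inequality shows that $\mathcal L\ge M-\sqrt V\ge-33r$ with probability at least $1/2$. Thus $1-Q\ge e^{-33r}/4$.

If $V>256r$, put $t=4\sqrt{r/V}<1/4$ and $Y=e^{t(\mathcal L-M)}$. By (3), $\mathbb E[Y\mid\mathcal X]\ge e^{t^2V/3}\ge1$ and $\mathbb E[Y^2\mid\mathcal X]\le e^{64r}$. By the Paley–Zygmund inequality, $Y$ is at least half its mean with probability at least $e^{-64r}/4$. On that event,

$$\mathcal L\ge M+\frac{tV}3-\frac{\log2}t\ge M+\sqrt{rV}\ge-r .$$

Thus $1-Q\ge e^{-65r}/8$.

Therefore $1-Q>e^{-68r}$ outside $B$, and $\Pr(1-Q\le e^{-68r})\le2e^{-r/448}$. This inequality is trivial for $0<r<1$. Setting $\epsilon=e^{-68r}$ proves (c), because $68\cdot448<2^{15}$. □

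In the model of [3], the pmfs of each node are drawn independently from fixed laws $f_1$ and $f_0$. Unless these are the same point mass, the strong law makes the sum in (b) grow linearly. The corrected declaration is then almost surely true, whatever the sign of the original $\bar D$ and however unbalanced the training sets are.

One might hope to obtain the same result from a better prior. The next theorem rules this out, even for priors that couple the two classes or depend on the training sizes.

**Theorem 2.** *Fix $K\ge2$ and $N_1,N_0\ge1$. Let $\Pi$ be a probability law for a pair of pmfs $(\mathbf P_1,\mathbf P_0)$ such that every $\log P_{h,k}$ is integrable and $\Pi(\mathbf P_1\ne\mathbf P_0)>0$. Let traces be drawn at each node independently from the posterior under $\Pi$, with $o_i=0$.*

*Then there are a parent value and a nonempty open set of pairs of distinct positive pmfs with the following property. If all nodes have one such pair, then almost surely each trace converges to the false declaration and $\mathrm{AU},\mathrm{EU}\to0$.*

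*Proof.* Let $\varphi(z;\mathbf n_1,\mathbf n_0)$ be the posterior mean of $\log(P_{1,z}/P_{0,z})$. Let $F_h(\mathbf p,\mathbf q)$ be its expectation when the parent is $h$. Both $F_1$ and $F_0$ are polynomials, and they agree when $\mathbf p=\mathbf q$.

If $F_1<0$ or $F_0>0$ somewhere, the same inequality holds on an open set of distinct positive pmfs. The strong law then gives the claim for traces, and conditional dominated convergence gives it for the uncertainties.

Suppose instead that $F_1\ge0\ge F_0$ everywhere. Then both vanish when $\mathbf p=\mathbf q$. Fix $j\ne k$ and restrict to

$$\mathbf p=(1-x)\mathbf e_k+x\mathbf e_j,\qquad\mathbf q=(1-y)\mathbf e_k+y\mathbf e_j,$$

where $\mathbf e_k$ is the $k$-th unit vector. Each point with $0<x=y<1$ is an extremum of both polynomials, so their gradients vanish there. By continuity they also vanish at $(0,0)$. The equations $F_1(0,0)=\partial_xF_0(0,0)=\partial_yF_1(0,0)=0$ give

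$$\varphi(k;(N_1-1)\mathbf e_k+\mathbf e_j,\,N_0\mathbf e_k)=\varphi(k;N_1\mathbf e_k,\,(N_0-1)\mathbf e_k+\mathbf e_j)=0 .$$

With $\Gamma_k=P_{1,k}^{N_1-1}P_{0,k}^{N_0-1}\log(P_{1,k}/P_{0,k})$, these identities read

$$\int\Gamma_kP_{1,j}P_{0,k}\,d\Pi=\int\Gamma_kP_{1,k}P_{0,j}\,d\Pi=0 .$$

Subtracting and summing over $j\ne k$ yields $\int\Gamma_k(P_{0,k}-P_{1,k})\,d\Pi=0$. The integrand is strictly negative wherever $P_{1,k}\ne P_{0,k}$. As $k$ was arbitrary, $\mathbf P_1=\mathbf P_0$ almost surely, a contradiction. □

We next compare Theorem 1 with arbitrary decision rules. Part (a) uses the paired perturbation of Paninski [12].

**Theorem 3.** *(a) Let all nodes have an even alphabet size $K$ and $N\ge K$ samples per class, and let $0<\Delta\le Z/80$. Every decision rule, even one that is told all $\mathbf p_{i,0}$, has error probability at least*

$$\tfrac14\exp\Big(-12800\,\frac{\Delta^2}{\Delta+\mathcal K}\Big)$$

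*for some parent value and some network with $\mathcal H\ge\Delta$.*

*(b) With binary nodes and one sample per class, no rule has vanishing error for both parent values and all laws $f_1,f_0$ other than a common point mass.*

*Proof.* (a) Put $\delta^2=20\Delta/Z\le1/4$ and let every $\mathbf p_{i,0}$ be uniform. At each node, draw independent fair signs $\xi_j$, $j\le K/2$. Give the values $2j-1$ and $2j$ the class-1 probabilities $(1+\xi_j\delta)/K$ and $(1-\xi_j\delta)/K$.

All entries are at least $1/(2K)$, and $\omega(1/(2K))\ge1-e^{-1/4}>1/5$. By Lemma 1, in either order of its arguments,

$$H\ge\tfrac15\big(2-\sqrt{1+\delta}-\sqrt{1-\delta}\big)\ge\delta^2/20 .$$

Hence $\mathcal H\ge\Delta$.

Let $S_j=n_{1,2j-1}-n_{1,2j}$. The posterior mean of $\xi_j$ given the training data is $\mu_j=\tanh(S_j\operatorname{artanh}\delta)$, so $|\mu_j|\le\min\{1,|S_j|\delta\}$. With $\nu=2N/K$ we have $\mathbb ES_j^2\le\nu+\nu^2\delta^2$. Therefore $\mathbb E\mu_j^2\le\min\{1,2\nu\delta^2\}$.

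The training data have the same law under both parent values. After averaging over the signs, the Bhattacharyya coefficient between the two laws of one node's data is therefore

$$\tfrac12\mathbb E\big[\sqrt{1+\delta\mu_1}+\sqrt{1-\delta\mu_1}\big]\ge1-\delta^2\mathbb E\mu_1^2\ge1-u,\qquad u=\delta^2\min\{1,2\nu\delta^2\}\le\tfrac14 .$$

Le Cam's inequality bounds the average error below by $\frac14(1-u)^{2Z}\ge\frac14e^{-4Zu}$. Since $\mathcal K=ZK/N$,

$$Zu=20\Delta\min\{1,80\Delta/\mathcal K\}\le3200\,\Delta^2/(\Delta+\mathcal K).$$

Some choice of signs and parent value has at least the average error.

(b) Let $f_1$ be the point mass at $(\frac12,\frac12)$, let $f_0$ be uniform, and let $h=1$. Then all the data are independent fair bits. The same is true after exchanging $f_1$ with $f_0$ and setting $h=0$. The two error probabilities of any rule therefore sum to one. □

Declaring the class with the larger mean probability errs with probability at most $2\,\mathbb EQ$. In the range of Theorem 3(a), the exponent $\mathcal E$ is thus optimal up to an absolute factor.

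Finally, we determine the exact decay for both networks. Assume that:

- $K$ is fixed;
- the tuples $(\mathbf p_{i,1},\mathbf p_{i,0},N_{i,1},N_{i,0})$ are independent and identically distributed;
- the pmfs are positive and the training sizes are bounded.

For $|\theta|<1$, put $\Psi_Z(\theta)=\log\mathbb E[e^{-\theta\mathcal L}\mid\mathcal X]$. By (2), its mean per node is

$$\Lambda(\theta)=-\theta\,\mathbb Eo-\sum_{j\ge1}\Big[w_{1,j}\log\Big(1-\frac\theta j\Big)+w_{0,j}\log\Big(1+\frac\theta j\Big)\Big],\tag{5}$$

where $w_{h,j}=\Pr(a_h<j<N_h+K)$. The function $\Lambda$ is strictly convex. It diverges at $\pm1$ because $w_{1,1},w_{0,1}>0$, so it has a unique minimizer $\theta_*\in(-1,1)$. Since $\Lambda'(0)=-\bar D$, where $\bar D=\mathbb E\ell$, the sign of $\theta_*$ is that of $\bar D$. Define

$$I=-\Lambda(\theta_*),\qquad R_Z=\frac{\exp(\inf_{|\theta|<1}\Psi_Z(\theta))}{\sqrt{2\pi Z\Lambda''(\theta_*)}},\qquad A(\theta)=\frac1\theta\frac{d}{d\theta}\frac{\pi\theta}{\sin\pi\theta},$$

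with $A(0)=\pi^2/3$. The proof below adapts the tilting method of Bahadur and Ranga Rao [13].

**Theorem 4.** *Under these assumptions, for either network, almost surely $Z^{-1}\log R_Z\to-I$ and $\mathrm{AU}\sim A(\theta_*)R_Z$.*

*(a) If $\bar D\ne0$, then $0<I<|\bar D|$. Almost surely, $Q\to0$ for $\bar D>0$, $Q\to1$ for $\bar D<0$, and*

$$\mathrm{EU}\sim\frac{\pi I}{\sin\pi|\theta_*|}\,Z\,R_Z .$$

*(b) If $\bar D=0$, then $\mathrm{AU}=O(Z^{-1/2})$ almost surely, but $\mathrm{EU}$ converges in distribution to the positive variable $\eta(\Phi(\rho G))$. Here $G$ is standard normal, $\Phi$ is its distribution function, and $\rho^2=\operatorname{Var}(m)/\mathbb Ev$.*

*Proof.* The data of a node take finitely many values, whose frequencies converge almost surely. Fix data for which they converge. Then $\Psi_Z/Z\to\Lambda$ locally uniformly, together with its derivatives. For large $Z$, $\Psi_Z$ has a minimizer $\theta_Z\to\theta_*$, and $s_Z^2:=\Psi_Z''(\theta_Z)\sim Z\Lambda''(\theta_*)$. This gives the limit of $Z^{-1}\log R_Z$.

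Tilt the conditional law of $\mathcal L$ by $e^{-\theta_Z\mathcal L-\Psi_Z(\theta_Z)}$. Under the tilted law, $\mathcal L$ has mean zero and variance $s_Z^2$. By (2), it is a constant plus a signed sum of between $2Z$ and $O(Z)$ independent exponentials. Their rates $j\mp\theta_Z$ lie in a fixed compact subset of $(0,\infty)$.

Lyapunov's theorem shows that the characteristic function of $\mathcal L/s_Z$ tends to $e^{-u^2/2}$. Its modulus is at most $(1+bu^2/Z)^{-Z}\le(1+bu^2)^{-1}$ for some $b>0$. By Fourier inversion, the tilted density $g_Z$ of $\mathcal L$ satisfies $\sqrt{2\pi}\,s_Zg_Z(x)\to1$ pointwise and boundedly.

Suppose that $f\ge0$ and that $f(x)e^{\theta x}$ is integrable for all $\theta$ near $\theta_*$. Dominated convergence gives

$$\mathbb E[f(\mathcal L)\mid\mathcal X]=e^{\Psi_Z(\theta_Z)}\int f(x)e^{\theta_Zx}g_Z(x)\,dx\sim R_Z\int f(x)e^{\theta_*x}dx .\tag{6}$$

For $f=\eta\circ\sigma$ we have $f(x)=O((1+|x|)e^{-|x|})$ and $f'(x)=-x\sigma'(x)$. Also $\int\sigma'(x)e^{\theta x}dx=\pi\theta/\sin\pi\theta$. Integration by parts shows that the last integral in (6) equals $A(\theta_*)$, which proves the formula for $\mathrm{AU}$.

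(a) Strict convexity gives $0<I<|\theta_*\bar D|<|\bar D|$. Apply (6) to $f(x)=\sigma(-x)$ if $\theta_*>0$ and to $f=\sigma$ if $\theta_*<0$. It shows that $Q$, respectively $1-Q$, is asymptotic to $\pi R_Z/\sin\pi|\theta_*|$. Since $\eta(y)\sim y\log(1/y)$ as $y\to0$, the total uncertainty $\eta(Q)$ is asymptotic to $IZ$ times this quantity. Subtracting $\mathrm{AU}=O(R_Z)$ proves the claim.

(b) As $\inf\Psi_Z\le\Psi_Z(0)=0$, we have $R_Z=O(Z^{-1/2})$. Given the data, $(\mathcal L-M)/\sqrt V$ is asymptotically standard normal by (2), and $V/Z\to\mathbb Ev>0$. Hence $Q-\Phi(-M/\sqrt V)\to0$ almost surely. The $m_i$ are independent, identically distributed and centered, so $M/\sqrt V$ converges in distribution to $\rho G$. The claim follows from $\mathrm{EU}=\eta(Q)-\mathrm{AU}$. □

When $\bar D\neq0$, a single trace converges with exponent $|\bar D|$, but the uncertainties decay with the strictly smaller exponent $I$. The ratio $\mathrm{EU}/\mathrm{AU}$ grows linearly in $Z$. When $\bar D=0$, the epistemic uncertainty does not vanish.

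## V. Examples

Consider identical binary nodes with $\mathbf p=(x,1-x)$, $\mathbf q=(y,1-y)$ and two samples per class. The mean log-likelihood is $(x-y)(5x-y-2)/2$ in the original network and $(x-y)^2$ in the corrected one. For example, $x=0.45$ and $y=0.25$ put the original network in case (b) of Theorem 4, although the classes are distinct.

The example in [3] has $x=0.3$ and $y=0.1$. For $N=2$, the weights in (5) are $w_{1,\cdot}=(0.21,0.63,1)$ and $w_{0,\cdot}=(0.25,0.43,1)$, and the correction has mean $0.1$. Evaluating (5) for $N=2$ and $N=5$ gives the following rounded values.

| $N$ | Network | $\bar D$ | $I$ | Limiting declaration |
|---|---|---|---|---|
| 2 | original | $-0.0600$ | $0.0019$ | false |
| 2 | corrected | $0.0400$ | $0.00084$ | true |
| 5 | original | $0.0273$ | $0.00063$ | true |
| 5 | corrected | $0.0863$ | $0.0064$ | true |

The correction reverses the false declaration at $N=2$ and increases the exponent about tenfold at $N=5$.

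The corrected network can also succeed where the centroid classifier [4], [5] fails. Take $N$ even and $Z=N^2$ binary nodes, coded as $0$ or $1$. Half are fair under both classes. The others equal $1$ with probability $2/N$ under class 1 and $1/N$ under class 0. Then $\mathcal H$ and $\mathcal K$ are both of order $N$, so Theorem 1 gives error $e^{-\Omega(N)}$.

The scale-adjusted centroid statistic is $\sum_i[\tau(z_i,n_{i,0})-\tau(z_i,n_{i,1})]$, where $n_{i,h}$ counts ones and

$$\tau(z,n)=z-\frac{2zn}N+\frac{n(n-1)}{N(N-1)} .$$

The informative nodes contribute a total with mean $1/2$ and variance $O(1/N)$. Each fair node contributes a centered term with variance asymptotic to $1/(2N)$ and third absolute moment $O(N^{-3/2})$. By Lyapunov's theorem, the error of this classifier tends to $1/2$.

## VI. Discussion

Theorems 1(c) and 2 describe opposite behaviors. Under any prior covered by Theorem 2, the worst-case chance of giving the true class probability at most $\epsilon$ tends to one as nodes are added. After the correction, it is at most $2\epsilon^c$ for every network. This is weaker than exact calibration, and the constant $c$ is too small for numerical use. Theorem 4 supplies exact constants in its more restricted setting.

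The correction discards surplus samples from the larger class. Theorem 3(a) shows that this costs at most a constant factor in the worst-case exponent within the stated range. We do not claim optimality when the alphabet is larger than the training set. Theorem 2 does not cover hierarchical priors that share information between nodes, and all results use conditional independence.

## VII. Conclusion

The false declarations of uncertain naïve Bayes cannot be avoided by choosing a nontrivial node-wise prior with integrable log-probabilities. With two training samples per class and a mild separation condition, a penalty for unseen values removes them. The same penalty limits the chance of false confidence for every number of nodes, with no separation needed. Better constants, dependent nodes and continuous observations remain open.

## Appendix A
## Proof of Lemma 1

Let $\chi(a)=\sum_{j=1}^a1/j$. By (2), the conditional mean of $\log\hat p_{h,z}$ is $\chi(a_h)-\chi(N+K-1)$. For $a\sim\mathrm{Bin}(N,x)$ and $a'\sim\mathrm{Bin}(N-1,x)$, as computed in [3, App. A],

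$$\frac d{dx}\mathbb E\chi(a)=N\,\mathbb E\frac1{a'+1}=\frac{1-(1-x)^N}x .$$

Therefore $\mathbb E\chi(a)+(1-x)^N/N$ has derivative $\omega(x)/x$. Also,

$$\mathbb E[U_1\mid z]=\sum_k(1-p_k)^N-(1-p_z)^N,$$

and likewise for $U_0$ with $\mathbf q$. Using $\sum_k(p_k-q_k)=0$, we obtain

$$s(z):=\mathbb E[\ell\mid z]=\int_{q_z}^{p_z}\frac{\omega(x)}x\,dx-\sum_k\int_{q_k}^{p_k}\omega(x)\,dx .\tag{7}$$

Averaging over $z\sim\mathbf p$ gives $D^*$.

The function $\omega$ is increasing in $x$. For $x\in(0,1]$ it also increases with $N$, from $x$ at $N=2$ to the limit $1$. This gives the bound on $D^*$, both limits by monotone convergence, and the last assertion of the lemma.

For the bound on $H$, use $\omega(x)\ge x$ and substitute $x=p_k+u(q_k-p_k)\ge(1-u)p_k$. The $k$-th summand is at least

$$(p_k-q_k)^2\int_0^1\frac{u\sqrt x}{\sqrt{p_k}+\sqrt x}\,du\ge(p_k-q_k)^2\int_0^1\frac{u\sqrt{1-u}}{1+\sqrt{1-u}}\,du=\frac{(p_k-q_k)^2}6 .\qquad\square$$

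## Appendix B
## Proof of Lemma 2

Put $t=4\lambda\le1/4$ and write $\ell=s(z)+\zeta_1+\zeta_2+\zeta_3$. Here $\zeta_1=\ell-m$, while $\zeta_2$ and $\zeta_3$ are $\chi(a_1)-\chi(a_0)$ and $o$, each centered given $z$. Write $v=v^{(1)}+v^{(0)}$, where $v^{(h)}=\sum_{j=a_h+1}^{N+K-1}j^{-2}$.

*The observation.* For $p_k>0$, let $d_k(x)=\int_x^{p_k}\omega(y)\,dy/y$. By (7) and $\log y\le y-1$,

$$\log\mathbb Ee^{-ts(z)}\le t\sum_k\int_{q_k}^{p_k}\omega\,dx+\sum_{k:p_k>0}p_k\big(e^{-td_k(q_k)}-1\big)=-t\sum_k\int_{q_k}^{p_k}\Big(\frac{p_k}xe^{-td_k(x)}-1\Big)\omega(x)\,dx ,$$

where the first term in the last bracket is read as zero if $p_k=0$.

Since $0\le\omega\le1$, the number $d_k(x)$ lies between $0$ and $\log(p_k/x)$. As $t\le1/2$, the quantity $(p_k/x)e^{-td_k(x)}$ is at least $\sqrt{p_k/x}$ for $x<p_k$ and at most $\sqrt{p_k/x}$ for $x>p_k$. Taking the orientation of the integrals into account,

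$$\mathbb Ee^{-ts(z)}\le e^{-tH}.\tag{8}$$

*The count of the observed value.* Let $a,a'$ be independent $\mathrm{Bin}(N,x)$ variables and put $g(x)=\mathbb E(a+1)^{-1}$. Then $g\le1$ and $(N+1)x\,g(x)=1-(1-x)^{N+1}\le1$.

Let $T=\log\frac{a+1}{a'+1}$. The inequality $1/j\le\log(1+1/j)/\log2$ gives $|\chi(a)-\chi(a')|\le|T|/\log2$. By symmetry,

$$\mathbb E\cosh T-1=(Nx+1)g(x)-1\le(1-x)g(x).$$

Jensen's inequality, symmetry, and the bound $\cosh(\beta y)-1\le\beta^2(\cosh y-1)$ for $|\beta|\le1$ now yield

$$\mathbb Ee^{\pm t(\chi(a)-\mathbb E\chi(a))}\le\mathbb E\cosh\frac{tT}{\log2}\le1+\frac{t^2}{(\log2)^2}(1-x)g(x).$$

On the other hand,

$$v^{(h)}\ge\frac1{a_h+1}-\frac1{N+2}=\frac{N+1-a_h}{(N+2)(a_h+1)} .$$

Both $N+1-a_h$ and $(a_h+1)^{-1}$ decrease in $a_h$, so they are positively correlated. With $x$ the class-$h$ probability of $z$, this gives

$$\mathbb E[v^{(h)}\mid z]\ge\frac{N+1}{N+2}(1-x)g(x)\ge\frac34(1-x)g(x).$$

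The two classes are independent given $z$, and $4/(3(\log2)^2)<3$. Hence

$$\mathbb E[e^{-t\zeta_2}\mid z]\le\exp\big(3t^2\,\mathbb E[v\mid z]\big).\tag{9}$$

*The correction.* Multinomial counts are negatively associated [14]. In particular, for nonnegative functions of distinct counts that are all increasing or all decreasing, the mean of the product is at most the product of the means.

Put $\kappa=K-1$. The variance of $\mathbf 1\{n_{h,k}=0\}$ is at most $1/4$, and it is also at most $N$ times the class-$h$ probability of $k$. Using $e^y\le1+y+y^2$ for $|y|\le1$,

$$\log\mathbb E\big[e^{\pm t(U_h-\mathbb E[U_h\mid z])/N}\mid z\big]\le\frac{t^2}{N^2}\min\{\kappa/4,N\}.$$

We always have $v^{(h)}\ge\sum_{j=N+1}^{N+\kappa}j^{-2}\ge\kappa/((N+1)(N+1+\kappa))$. Therefore, for $N\ge2$,

$$\frac{\min\{\kappa/4,N\}}{N^2v^{(h)}}\le\frac{N+1}{N^2}\Big(\frac{N+1}4+N\Big)<3 .$$

Thus (9) also holds with $\zeta_3$ in place of $\zeta_2$.

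*Combining the bounds.* Recall that $v<4$, that $t\le1/4$, and that $e^y\le1+2y$ on $[0,1]$. Then (3) gives $\mathbb Ee^{-t\zeta_1}\le e^{2t^2\mathbb Ev}$, and (9) gives $\mathbb Ee^{-t\zeta_j}\le e^{6t^2\mathbb Ev}$ for $j=2,3$. Hölder's inequality with four equal exponents, together with (8), yields

$$\log\mathbb Ee^{-\lambda\ell}\le\tfrac14\big(-tH+14t^2\,\mathbb Ev\big)=-\lambda H+56\lambda^2\,\mathbb Ev .$$

*The mean variance.* Since $v^{(h)}\le2/(a_h+1)$,

$$\mathbb Ev\le2\sum_kp_k\big(g(p_k)+g(q_k)\big),\qquad p_kg(p_k)\le\frac1{N+1}.$$

If $p_k\le4/(N+1)$ or $q_k\ge p_k/4$, then $p_kg(q_k)\le4/(N+1)$. Otherwise, the $k$-th summand of $H$ is at least

$$\omega\Big(\frac1{N+1}\Big)\int_{p_k/4}^{p_k}\Big(\sqrt{\frac{p_k}x}-1\Big)dx\ge\frac{N-1}{2N-1}\cdot\frac{p_k}4\ge\frac{p_kg(q_k)}{12},$$

where the first inequality uses $(1+1/N)^{N-1}\ge1+(N-1)/N$. Summing over $k$ gives $\mathbb Ev\le24H+10K/N$. Together with $v<4$, this completes the proof. □
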